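# Fair Influence Maximization: One Intervention for Every Level of Inequality Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Public health and safety programs often train a few peer leaders, or seeds, and rely on a social network to reach everyone else. The welfare approach of Rahmattalabi et al. (2021) makes this choice fair by maximizing an isoelastic welfare function. It leaves one decision open: the inequality aversion parameter $\alpha$, on which stakeholders may disagree.

We determine the cost of never making this decision. On a network with $N$ vertices, one randomized intervention with $O(K\sqrt{\log N})$ seeds is at least as good as every $K$-seed intervention for all $\alpha$ in any fixed bounded range, with no approximation error. To come within a factor $1-\varepsilon$ on the entire range, from maximin to utilitarian,
$$\Theta\Big(K\sqrt{\log(N/\varepsilon)\,\log(1/\varepsilon)}\Big)$$
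seeds are sufficient and, in the worst case, necessary. With no extra seeds, the best ratio that can be guaranteed for all $\alpha$ at once is $\Theta(1/\sqrt{\log N})$. Earlier methods lose a factor $\log N$ and are only approximate. We also give a polynomial-time algorithm, and we remove the randomization when there are few communities. The upper bounds extend to general convex resource allocation problems.

## 1 Introduction

Network interventions for HIV prevention, suicide prevention and disaster preparedness can train only a small part of a population. Choosing these people to maximize total outreach (Kempe, Kleinberg, and Tardos 2003) can leave some communities almost unreached (Tsang et al. 2019).

Rahmattalabi et al. (2021) objected that earlier remedies tie the planner to one definition of fairness. From principles of welfare economics they derived a family of objectives, indexed by $\alpha$, that runs from maximin fairness through proportional fairness to total influence. Their planner must still pick $\alpha$ before deploying anything, and the principles do not say how. The choice can matter a great deal. In resource allocation, the optimum for one $\alpha$ can lose a polynomial factor under another (Bertsimas, Farias, and Trichakis 2012).

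We ask what it takes to satisfy everyone who accepts these principles, whatever their $\alpha$. Our contributions are as follows. *(i)* We show that $O(K\sqrt{\log N})$ seeds match the $K$-seed optimum exactly for all $\alpha$ in a fixed bounded range. *(ii)* For the whole range, we determine the worst-case number of seeds up to an absolute constant, jointly in $K$, $N$ and the error. We also determine the best simultaneous ratio at the original budget. *(iii)* We show that the square root is due to scale invariance. Without that principle the cost is $\Omega(\log N)$. *(iv)* For fixed error, we attain the optimal order of seeds in polynomial time.

**Related Work.** Algorithms for fair influence maximization fix the objective first. Examples are Rui et al. (2023) for $0<\alpha<1$ and Becker et al. (2021), who introduced lotteries over seed sets for maximin fairness. The closest work comes from simultaneous optimization: approximate majorization (Kumar and Kleinberg 2000; Goel and Meyerson 2006), approximation in all $\ell_p$ norms (Golovin et al. 2008), and portfolios (Gupta, Moondra, and Singh 2023; Kim et al. 2025). To our knowledge, the best bounds these give for our question are logarithmic in $N$. Section 3 describes them, and Appendix A credits the techniques we borrow.

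## 2 Problem Formulation

A network has $N\ge2$ vertices, partitioned into $C$ communities. Community $c$ has $N_c$ vertices and weight $w_c=N_c/N\ge 1/N$. Influence spreads from a seed set $A$ by the Independent Cascade Model with probability $p$. The utility $u_c(A)$ is the expected fraction of community $c$ that is reached. It is monotone and submodular (Kempe, Kleinberg, and Tardos 2003).

For $\alpha\le1$, the isoelastic welfare of a utility vector $x$ is $W_\alpha(x)=\sum_c w_cx_c^\alpha/\alpha$, with $W_0(x)=\sum_cw_c\ln x_c$. To compare solutions by ratios, we use the equally distributed equivalent (Atkinson 1970):
$$M_\alpha(x)=\Big(\sum_cw_cx_c^\alpha\Big)^{1/\alpha},\qquad M_0(x)=\prod_cx_c^{w_c},\qquad M_{-\infty}(x)=\min_cx_c .$$
We set $M_\alpha(x)=0$ if $\alpha\le0$ and some $x_c=0$. The function $M_\alpha$ ranks vectors exactly as $W_\alpha$ does. It is continuous, concave, nondecreasing and positively homogeneous in $x$, and nondecreasing in $\alpha$.

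A *$B$-lottery* is a distribution over sets that each have at most $B$ seeds. Its utility vector is $\mathbb E\,u(A)$. Let $P_B$ be the set of nonnegative vectors that are coordinatewise at most the utility vector of some $B$-lottery. This set is compact and convex. Given a budget $K\ge1$, our benchmark is
$$\mathrm{OPT}_\alpha=\mathrm{OPT}_\alpha(K)=\max_{x\in P_K}M_\alpha(x).$$
It is at least the welfare of every deterministic set of $K$ seeds. We call a lottery or seed set with utility vector $x$ **$\varepsilon$-universal** if
$$M_\alpha(x)\ge(1-\varepsilon)\,\mathrm{OPT}_\alpha\quad\text{for all }\alpha\in[-\infty,1].$$

## 3 Existing Notions of Simultaneous Fairness

**Portfolios.** A portfolio is a list that contains a near-optimal solution for each $\alpha$. Since $\mathrm{OPT}_\alpha$ is nondecreasing and lies in $[1/N,1]$, a list of $O(\varepsilon^{-1}\log N)$ solutions suffices (Kim et al. 2025). Deploying all of them gives an $\varepsilon$-universal lottery with $O(K\varepsilon^{-1}\log N)$ seeds. This argument gives nothing at $\varepsilon=0$.

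**Approximate Majorization.** Here one solution must approximate, for every $j$, the best total utility of the $j$ worst-off individuals. Such a solution serves every symmetric, nondecreasing, concave welfare function. For convex feasible sets, Goel and Meyerson (2006) obtain a factor logarithmic in the ratio of the best average utility to the best minimum utility. In our setting this gives a $K$-lottery with ratio $\Omega(1/\log N)$ for all $\alpha$.

## 4 Universal Influence Maximization

### 4.1 Background

We use three properties of lotteries. Write $x\vee y$ for the coordinatewise maximum.

**(1) Floor.** $\frac1N\mathbf 1\in P_1$. To see this, seed one uniformly random vertex.

**(2) Union.** If $x\in P_B$ and $y\in P_{B'}$, then $x\vee y\in P_{B+B'}$. Draw from both lotteries and seed the union.

**(3) Thinning.** If $x\in P_{mK}$ for an integer $m$, then $x/m\in P_K$. Split the drawn set into $m$ parts of size at most $K$ and keep a random part. The claim follows because utilities are subadditive.

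### 4.2 The Cost of Not Choosing $\alpha$

Our first result involves no approximation. All proofs appear in the appendices.

**Theorem 1.** *For every network, budget $K$ and $r\ge0$, there is a lottery with at most*
$$6K\Big\lceil\sqrt{(r+1)\ln N}\,\Big\rceil+1$$
*seeds whose utility vector $x$ satisfies $M_\alpha(x)\ge\mathrm{OPT}_\alpha$ for all $\alpha\in[-r,1]$.*

The idea is as follows. By the minimax theorem, it is enough to do well on average against each weighting $\rho$ of the parameters. Parameter $\alpha$ values a small gain at log-utility level $z$ in proportion to $e^{\alpha z}$. So the parameters that care about level $z$ are distributed in proportion to $\rho(\alpha)e^{\alpha z}$. These distributions form an exponential family, and only $O(\sqrt{\log N})$ of them are substantially different. We sample a few parameters from each and deploy their optimal solutions together. Every community then reaches every level at least as often as it would under the optimum of a parameter drawn for that level.

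The next result covers the whole family, including maximin fairness.

**Theorem 2.** *For every network, budget $K$ and $\varepsilon\in(0,\frac12]$, there is an $\varepsilon$-universal lottery with $O\big(K\sqrt{\log(N/\varepsilon)\log(1/\varepsilon)}\big)$ seeds.*

Taking $\varepsilon=\frac12$ and thinning gives a guarantee at the original budget.

**Corollary 1.** *Some $K$-lottery satisfies $M_\alpha(x)\ge\Omega(1/\sqrt{\log N})\cdot\mathrm{OPT}_\alpha$ for all $\alpha\in[-\infty,1]$.*

Both bounds are tight. The constants below are absolute.

**Theorem 3.** *Fix $K\ge2$. Each of the following holds on arbitrarily large undirected networks with $p=1$, even if the benchmark is restricted to deterministic sets of $K$ seeds.*

*(a) For every $B$ and every $x\in P_B$, some $\alpha\in[\frac12,1]$ has $M_\alpha(x)\le O\big(\frac{B}{K\sqrt{\log N}}\big)\mathrm{OPT}_\alpha$. The communities in these networks are disconnected.*

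*(b) For a given $\varepsilon\in(0,\frac1{100}]$, every $\varepsilon$-universal $B$-lottery has $B=\Omega\big(K\sqrt{\log(N/\varepsilon)\log(1/\varepsilon)}\big)$.*

Part (a) also shows that Theorem 1 is tight for every fixed $r$.

**Remark 1 (Other Settings).** Theorems 1 and 2 use only compactness, convexity, and properties (1) and (2). Let $X\subseteq[0,1]^N$ be any compact convex set of utility vectors for $N$ agents, containing a vector that is at least $\frac1N\mathbf1$. Replace $P_{mK}$ by the down-closed convex hull of all maxima of $m$ points of $X$. A maximum of $m$ points is at most $m$ times their average. Hence one point of $X$ is within a factor $O(\sqrt{\log N})$ of optimal for every $M_\alpha$.

### 4.3 Connection to the Welfare Principles

If scale invariance is dropped, the remaining principles of Rahmattalabi et al. that characterize $W_\alpha$ admit every function $W_f(x)=\sum_cw_cf(x_c)$ with $f$ increasing and strictly concave. For this larger class the logarithm is unavoidable. In particular, approximate majorization cannot yield our bounds.

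**Proposition 1.** *For every $K$ there are arbitrarily large networks with the following property. Suppose $x\in P_B$ and $\gamma>0$ satisfy $W_f(\gamma x)\ge W_f(u(A))$ for all such $f$ and all $|A|\le K$. Then $\gamma B=\Omega(K\log N)$.*

| Requirement | From earlier work | This paper |
|---|---|---|
| Seeds to match $\mathrm{OPT}_\alpha$ exactly on a fixed range $[-r,1]$ | none known to us | $\Theta(K\sqrt{\log N})$ |
| Seeds to be $\varepsilon$-universal | $O(K\varepsilon^{-1}\log N)$ | $\Theta\big(K\sqrt{\log(N/\varepsilon)\log(1/\varepsilon)}\big)$ |
| Loss factor with $K$ seeds, all $\alpha$ | $O(\log N)$ | $\Theta(\sqrt{\log N})$ |
| Loss factor with $K$ seeds, all concave $f$ | $O(\log N)$ | $\Omega(\log N)$ |

*Table 1: The worst-case cost of serving many welfare functions with one lottery.*

## 5 Computational Results

The results of this section are theoretical; we report no experiments.

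**Finding a Universal Lottery.** Computing $\mathrm{OPT}_\alpha$ is NP-hard already for $\alpha=1$. Nevertheless, for fixed $\varepsilon$ the bound of Theorem 2 can be attained efficiently.

**Theorem 4.** *For $\varepsilon\in(0,\frac12]$, a randomized algorithm running in time $\mathrm{poly}(N,1/\varepsilon)$ returns, with high probability, an $\varepsilon$-universal lottery with $O\big(K\sqrt{\log(N/\varepsilon)}\,\log^{5/2}(1/\varepsilon)\big)$ seeds.*

By thinning, Corollary 1 is also attained in polynomial time.

**A Single Seed Set.** Randomization can be removed at an additive cost.

**Corollary 2.** *For every fixed $\varepsilon>0$, there is an $\varepsilon$-universal deterministic set of $O(K\sqrt{\log N}+C\log C)$ seeds.*

The second term is negligible when the budget is large relative to the number of communities, which is the regime of the landslide study of Rahmattalabi et al. Since Theorem 3 uses deterministic benchmarks, $\Theta(K\sqrt{\log N})$ is then also the answer in their original model.

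## Ethics Statement and Broader Impact

Our results let parties who disagree about inequality aversion support the same intervention. Three limits matter in practice. First, a lottery's guarantee concerns expected utilities, and a particular draw may serve some community poorly. Corollary 2 avoids this only when communities are few. Second, the bounds are asymptotic and their constants are not optimized, so they should not be read as budget advice for small networks. Third, high welfare for every $\alpha$ does not by itself bound the utility gap between communities.

## A Additional Related Work

Lemma 1 below is the classical quadratic rate for approximating a convex function by a polygon (see Rote 1992). Counting the distinguishable members of a parametric family is a standard idea in universal coding (Rissanen 1996). Lemma 2 is related in spirit to the coupling of Wilson (2000), which represents a continuum of distributions with few sample points.

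The procedure in Lemma 4 adapts the LP greedy algorithm of Spaeh and Miyauchi (2025) to concave functions of expected utilities. Corollary 2 combines Theorem 2 with the Poisson clock argument of Calinescu et al. (2007) and a rounding lemma of Bajpai, Chekuri, and Kulkarni (2025).

Lower bounds for simultaneous approximation are known in other models (Kumar and Kleinberg 2000; Goel and Meyerson 2006; Golovin et al. 2008). Proposition 1 is a version of those for influence maximization.

## B Omitted Proofs from Section 4.2: Upper Bounds

For a convex Lipschitz function $h$ on $[a,b]$, define the *bend* of the interval as $(b-a)\big(h'(b-)-h'(a+)\big)$.

**Lemma 1.** *Let $[a,b]$ have bend $Q$.*

*(a) For $z_1,z_2\in[a,b]$ and $\lambda\in[0,1]$, we have $\lambda h(z_1)+(1-\lambda)h(z_2)-h(\lambda z_1+(1-\lambda)z_2)\le Q/4$.*

*(b) For every integer $n\ge1$, $[a,b]$ can be cut into at most $n$ intervals of bend at most $Q/n^2$.*

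*Proof.* (a) The left side equals $\lambda(1-\lambda)|z_2-z_1|$ times a difference of two chord slopes. That difference is at most $h'(b-)-h'(a+)$.

(b) Assume $Q>0$, and put $\ell=b-a$ and $s=Q/\ell$. On $(a,b)$ the function
$$F(z)=\frac{z-a}{\ell}+\frac{h'(z+)-h'(a+)}{s}$$
is increasing and takes values in $[0,2]$. Cut where $F$ passes each multiple of $2/n$. A piece with length $\ell'$ and slope increase $s'$ has $\ell'/\ell+s'/s\le2/n$. By the AM–GM inequality, $\ell's'\le \ell s/n^2$. ∎

Let $\rho$ be a probability distribution on a finite set $\Theta\subset(-\infty,1]$. Define
$$\psi(z)=\ln\sum_{\alpha\in\Theta}\rho(\alpha)e^{\alpha z},\qquad \pi_z(\alpha)=\rho(\alpha)e^{\alpha z-\psi(z)} .$$
The function $\psi$ is smooth and convex, $\psi(0)=0$, and $\psi'$ takes values in $[\min\Theta,\max\Theta]$. Call an interval *flat* if its bend for $\psi$ is at most $1$.

**Lemma 2.** *If $J$ is a union of $m$ flat intervals, there is a random set $\Gamma\subseteq\Theta$ with $|\Gamma|\le6m$ such that*
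$$\Pr[\Gamma\cap E\ne\emptyset]\ge\pi_z(E)\qquad\text{for all }E\subseteq\Theta\text{ and }z\in J .$$

*Proof.* It suffices to treat one flat interval $[a,b]$. Let $d$ be its midpoint. Let $\Gamma$ consist of six independent draws, two from each of $\pi_a$, $\pi_b$ and $\pi_d$. By Hölder's inequality, Lemma 1(a) and $e^{1/4}<4/3$,
$$\pi_{\lambda z_1+(1-\lambda)z_2}(E')\le\tfrac43\,\pi_{z_1}(E')^\lambda\,\pi_{z_2}(E')^{1-\lambda}\tag{1}$$
for all $E'\subseteq\Theta$, $z_1,z_2\in[a,b]$ and $\lambda\in[0,1]$.

Fix $z\in[a,b]$ and $E$, and put $q=\pi_z(E)$. Applying (1) to the endpoints gives $\max\{\pi_a(E),\pi_b(E)\}\ge3q/4$. Applying it to $\Theta\setminus E$ and the points $z$ and $2d-z$, with $\lambda=\frac12$, gives $\pi_d(\Theta\setminus E)^2\le\frac{16}9(1-q)$. Hence
$$\Pr[\Gamma\cap E=\emptyset]\le\big(1-\tfrac34q\big)^2\min\big\{1,\tfrac{16}9(1-q)\big\}.$$
If $q\le\frac12$, the first factor is at most $1-q$. If $q\ge\frac12$, the product is at most $\frac{25}{64}\cdot\frac{16}9(1-q)\le1-q$. ∎

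**Lemma 3.** *Let $\Theta\subset(-\infty,1]$ be finite, let $\tau>0$ satisfy $\tau\mathbf1\in P_{B_0}$, and let $\eta\ge0$. Suppose that for every distribution $\rho$ on $\Theta$ there is a union $J$ of at most $m$ flat intervals with*
$$\int_{[0,\ln(1/\tau)]\setminus J}e^{\psi(z)}\,dz\le\eta .$$
*Then for any vectors $x^{(\alpha)}\in P_K$, $\alpha\in\Theta$, there is $y\in P_{6mK+B_0}$ with*
$$W_\alpha(y/\tau)\ge W_\alpha\big((x^{(\alpha)}\vee\tau\mathbf1)/\tau\big)-\eta\qquad\text{for all }\alpha\in\Theta .$$

*Proof.* Put $L=\ln(1/\tau)$. For $x\in[0,1]^C$, define
$$V_\alpha(x)=W_\alpha\big((x\vee\tau\mathbf1)/\tau\big)-W_\alpha(\mathbf1)=\sum_cw_c\int_0^Le^{\alpha z}\,\mathbb 1[x_c\ge\tau e^z]\,dz .$$
For $\Gamma\subseteq\Theta$ with $|\Gamma|\le6m$, let $y^\Gamma=\tau\mathbf 1\vee\bigvee_{\alpha\in\Gamma}x^{(\alpha)}$. By the union property, $y^\Gamma\in P_{6mK+B_0}$. Let $E_{c,z}=\{\alpha\in\Theta:x^{(\alpha)}_c\ge\tau e^z\}$.

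Fix $\rho$, and draw $\Gamma$ as in Lemma 2. Then
$$\begin{aligned}
\mathbb E\sum_\alpha\rho(\alpha)V_\alpha(y^\Gamma)
&=\sum_cw_c\int_0^Le^{\psi(z)}\Pr[\Gamma\cap E_{c,z}\ne\emptyset]\,dz\\
&\ge\sum_cw_c\int_0^Le^{\psi(z)}\pi_z(E_{c,z})\,dz-\eta\\
&=\sum_\alpha\rho(\alpha)V_\alpha(x^{(\alpha)})-\eta .
\end{aligned}$$

Consider the finite zero-sum game in which the maximizer picks $\Gamma$, the minimizer picks $\alpha$, and the payoff is $V_\alpha(y^\Gamma)-V_\alpha(x^{(\alpha)})$. We have shown that every mixed strategy $\rho$ has a response worth at least $-\eta$. By the minimax theorem, a single distribution over $\Gamma$ satisfies $\mathbb E\,V_\alpha(y^\Gamma)\ge V_\alpha(x^{(\alpha)})-\eta$ for all $\alpha\in\Theta$.

Put $y=\mathbb E\,y^\Gamma$. It lies in the convex set $P_{6mK+B_0}$. Since $y^\Gamma\ge\tau\mathbf1$ and $W_\alpha$ is concave, Jensen's inequality gives the claim. ∎

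From now on, $x^{(\alpha)}\in P_K$ attains $\mathrm{OPT}_\alpha$. Each requirement $M_\alpha(y)\ge(1-\varepsilon)\mathrm{OPT}_\alpha$, with $\varepsilon\ge0$, defines a closed subset of the compact set $P_B$. So to meet it on an interval of parameters, it suffices to meet it on every finite subset $\Theta$, with a budget $B$ that does not depend on $\Theta$.

*Proof of Theorem 1.* Let $\Theta\subset[-r,1]$ be finite. Take $\tau=1/N$, $B_0=1$ and $\eta=0$. For every $\rho$, the interval $[0,\ln N]$ has bend at most $(r+1)\ln N$. By Lemma 1(b), it is a union of at most $m=\lceil\sqrt{(r+1)\ln N}\rceil$ flat intervals. Lemma 3 gives $y\in P_{6mK+1}$ with $M_\alpha(y)\ge M_\alpha(x^{(\alpha)})$ for all $\alpha\in\Theta$. ∎

*Proof of Theorem 2.* We treat three ranges of $\alpha$ and take the union of the resulting lotteries.

**Range 1: $-1\le\alpha\le1$.** Theorem 1 uses $O(K\sqrt{\log N})$ seeds.

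**Range 2: $-1/\varepsilon\le\alpha\le-1$.** Let $\Theta$ be a finite subset of this range. Put $\tau=\mathrm{OPT}_{-\infty}$, so that $\tau\mathbf1\in P_K$. Put $\eta=\varepsilon/N$ and $\Lambda=\ln(N/\varepsilon)$.

Fix $\rho$. Since $\psi(0)=0$ and $\psi'\le-1$, there is $z^*\in(0,\Lambda]$ with $\psi(z^*)=-\Lambda$. Moreover, $\int_{z^*}^\infty e^{\psi}\le e^{-\Lambda}=\eta$. It remains to cover $[0,z^*]$ by flat intervals.

Let $k=\lceil\log_2(1/\varepsilon)\rceil$. Define $J_0=[0,2^{-k}z^*]$, and $J_i=[2^{-i}z^*,2^{1-i}z^*]$ for $1\le i\le k$. Let $Q_i$ be the bend of $J_i$. Then $Q_0\le\varepsilon\Lambda\cdot\frac1\varepsilon=\Lambda$. For $i\ge1$, the length of $J_i$ equals its left endpoint. Therefore
$$\sum_{i=1}^kQ_i\le\int_0^{z^*}z\,\psi''(z)\,dz=z^*\psi'(z^*)-\psi(z^*)\le\Lambda .$$
By Lemma 1(b) and the Cauchy–Schwarz inequality, the number of flat intervals needed is at most
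$$\sum_{i=0}^k\big(1+\sqrt{Q_i}\big)\le k+1+\sqrt{2(k+1)\Lambda}=O\big(\sqrt{\Lambda\log(1/\varepsilon)}\big).$$

Let $y$ be the vector given by Lemma 3. Fix $\alpha\in\Theta$ and put $\bar x=(x^{(\alpha)}\vee\tau\mathbf1)/\tau$. Since $\min_cx^{(\alpha)}_c\le\tau$, some coordinate of $\bar x$ equals $1$. Hence $\sum_cw_c\bar x_c^\alpha\ge1/N$, and
$$W_\alpha(\bar x)-W_\alpha(e^{-\varepsilon}\bar x)=\frac{e^{|\alpha|\varepsilon}-1}{|\alpha|}\sum_cw_c\bar x_c^\alpha\ge\frac\varepsilon N=\eta .$$
Thus $W_\alpha(y/\tau)\ge W_\alpha(e^{-\varepsilon}\bar x)$. This gives $M_\alpha(y)\ge e^{-\varepsilon}\mathrm{OPT}_\alpha\ge(1-\varepsilon)\mathrm{OPT}_\alpha$.

**Range 3: $-\infty\le\alpha\le-1/\varepsilon$.** Put $t=-1/\alpha\in[0,\varepsilon]$. For a positive vector $x$, let
$$g_x(t)=\ln M_{-1/t}(x)=-t\ln\sum_cw_cx_c^{-1/t},$$
extended continuously to $t=0$. This function is concave, because it is the negative of the perspective of a convex function. Its derivative is $\sum_cq_c\ln(q_c/w_c)$, where $q$ is the probability vector with $q_c\propto w_cx_c^{-1/t}$. This relative entropy lies in $[0,\ln N]$.

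Optimal vectors in this range are positive. So $\varphi(t)=\ln\mathrm{OPT}_{-1/t}$ is the maximum of $g_x(t)$ over positive $x\in P_K$. It is therefore nondecreasing and $(\ln N)$-Lipschitz.

Let $\hat\varphi$ be the least concave majorant of $\varphi$ on $[0,\varepsilon]$. The affine functions $\varphi(0)+t\ln N$ and $\varphi(\varepsilon)$ majorize $\varphi$ and touch it at the two endpoints. Hence the slopes of $\hat\varphi$ lie in $[0,\ln N]$. By Lemma 1(b), we can cut $[0,\varepsilon]$ into at most $n=\lceil\sqrt{\ln N}\rceil$ intervals whose bend for $-\hat\varphi$ is at most $\varepsilon$.

At each of the at most $n+1$ endpoints $t$, the point $(t,\hat\varphi(t))$ is a convex combination of two points on the graph of $\varphi$. Let $y\in P_{2(n+1)K}$ be the maximum of the optimal vectors for all these graph points. Then $g_y\ge\varphi$ at each of them. By concavity, $g_y\ge\hat\varphi$ at every endpoint. By concavity again and Lemma 1(a), $g_y\ge\hat\varphi-\varepsilon/4\ge\varphi-\varepsilon/4$ on all of $[0,\varepsilon]$. ∎

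## C Omitted Proofs from Sections 4.2 and 4.3: Lower Bounds

All networks in this appendix are undirected, have $p=1$, and have communities $1,\dots,n$. For a given $B$-lottery, $s_i$ is the expected number of seeds in community $i$. Thus $\sum_is_i\le B$.

*Proof of Theorem 3(a).* Community $i$ consists of $K2^{4ni}$ disjoint cliques, each of size $2^{n^2-i^2}$. Then $N\le K2^{5n^2}$, so $n=\Omega(\sqrt{\log N})$ once $n^2\ge\log_2K$.

Let $\alpha_j=1-\frac j{2n}$ for $1\le j\le n$. Since $x_i\le s_i/(K2^{4ni})$,
$$N\,M_{\alpha_j}(x)^{\alpha_j}\le K2^{n^2+j^2}\sum_i2^{-(i-j)^2}(s_i/K)^{\alpha_j}.$$
Seeding $K$ cliques of community $j$ makes the left side equal to $K2^{n^2+j^2}$. Put $\sigma=\sum_{d\in\mathbb Z}2^{-d^2}<2.2$. Jensen's inequality and $1/\alpha_j\le2$ give
$$\frac{M_{\alpha_j}(x)}{\mathrm{OPT}_{\alpha_j}}\le\Big(\sum_i2^{-(i-j)^2}(s_i/K)^{\alpha_j}\Big)^{1/\alpha_j}\le\sigma\sum_i2^{-(i-j)^2}\frac{s_i}K .$$
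The right sides sum over $j$ to at most $\sigma^2B/K$. So one of the $n$ ratios is at most $5B/(nK)$. ∎

*Proof of Theorem 3(b).* Let $R=\lfloor1/(26\varepsilon)\rfloor\ge3$, and take an integer $n\ge\ln R$. Put
$$h=\frac{\ln R}n\le1,\qquad D=\frac3{h^2},\qquad r_i=e^{hi}\in[1,R],\qquad\beta_i=\tfrac12e^{D/r_i-D}\le\tfrac12 .$$
Define the integers
$$a_i=\big\lceil e^{D/r_i}(R/r_i)^D\big\rceil,\qquad H_i=R(K-1)a_i,\qquad N_i=\lceil H_i/\beta_i\rceil .$$

**The network.** One clique, the *hub*, contains $H_i$ vertices of each community $i$. Community $i$ also has $K-1$ private cliques of size $a_i$. It is padded with isolated vertices up to size $N_i\ge2H_i$.

We have $N_i\le5KR^{D+1}e^D$. Hence $\ln N=O(n^2/\ln R)$ once $n^2\ge\ln K\ln R$. Also $N\ge R$ and $\ln R=\Theta(\ln(1/\varepsilon))$. Therefore $n=\Omega\big(\sqrt{\log(N/\varepsilon)\log(1/\varepsilon)}\big)$, and it suffices to prove $B=\Omega(nK)$.

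**Community $j$ dominates the welfare at $\alpha=-r_j$.** Let $b_i=H_i/N_i$ be the utility that the hub alone provides. Let $q_j$ be the probability vector with
$$q_j(i)\propto N_ib_i^{-r_j}=H_i\,b_i^{-(r_j+1)}.$$
The ceiling in $a_i$ increases $H_i$ by a factor of at most $2$. The ceiling in $N_i$ increases $b_i^{-(r_j+1)}$ by a factor of at most $(1+\frac1{2R})^{R+1}<2$. Without the ceilings, the expression is proportional, as a function of $i$, to
$$r_i^{-D}e^{-Dr_j/r_i}\ \propto\ \exp\big(-D(e^v-1-v)\big),\qquad v=h(j-i).$$
At $v=\pm h$ we have $e^v-1-v\ge h^2/3$. By convexity, $e^v-1-v\ge|i-j|h^2/3$ in general. Thus $q_j(i)\le4e^{-|i-j|}q_j(j)$. Since $1+8/(e-1)<6$, it follows that
$$q_j(j)\ge\tfrac16\quad\text{for all }j,\qquad\sum_jq_j(i)\le6\quad\text{for all }i.\tag{2}$$

**The benchmark.** Seed the hub and the private cliques of community $j$. This multiplies $b_j$ by $1+1/R$. Bernoulli's inequality gives $1-(1+1/R)^{-r_j}\ge r_j/(2R)$. So
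$$\frac{\mathrm{OPT}_{-r_j}}{M_{-r_j}(b)}\ge\Big(1-q_j(j)\frac{r_j}{2R}\Big)^{-1/r_j}\ge1+\frac1{12R}.$$

**An arbitrary lottery.** A seed of community $i$ outside the hub reaches at most $a_i$ vertices. Hence $x_i\le b_i\big(1+\frac{s_i}{R(K-1)}\big)$. A concave homogeneous function satisfies $M(x)\le\nabla M(b)\cdot x$, and therefore
$$\frac{M_{-r_j}(x)}{M_{-r_j}(b)}\le\sum_iq_j(i)\frac{x_i}{b_i}\le1+\frac{\sum_iq_j(i)s_i}{R(K-1)} .$$

Since $\varepsilon\le\frac1{26R}$, we have $(1-\varepsilon)(1+\frac1{12R})\ge1+\frac1{24R}$. An $\varepsilon$-universal lottery must thus satisfy $\sum_iq_j(i)s_i\ge(K-1)/24$ for every $j$. Summing over $j$ and using (2) gives $B\ge n(K-1)/144$. ∎

*Proof of Proposition 1.* Community $i$ consists of $K16^i$ cliques of size $4^{n-i}$, so $N\le2K16^n$. By taking limits, the hypothesis also holds for $f_j(v)=\min\{v,16^{-j}\}$. Compare $x$ with seeding $K$ cliques of community $j$. After multiplying by $N/4^{n-j}$, we get
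$$\sum_i4^{j-i}\min\{\gamma s_i,\,K16^{i-j}\}\ge K .$$
The terms with $i<j$ sum to at most $K/3$. Hence $\gamma\sum_{i\ge j}4^{j-i}s_i\ge2K/3$. Summing over $j$ gives $\frac43\gamma B\ge\frac23Kn$. Finally, $n=\Omega(\log N)$ once $n\ge\log K$. ∎

## D Omitted Proofs from Section 5

Suppose a lottery has utility vector $x$ and includes vertex $v$ with probability $\mu_v$. For every set $S$, submodularity and monotonicity give
$$u(S)+\sum_v\mu_v\big(u(S\cup\{v\})-u(S)\big)\ge x .\tag{3}$$
We may assume throughout that $\varepsilon$ is smaller than a suitable absolute constant.

**Lemma 4.** *Let $\Phi=\min_{\alpha\in\Theta}M_\alpha/T_\alpha$, where $\Theta\subset[-\infty,1]$ is finite and each $T_\alpha>0$. Given $B$ and $\varepsilon$, a randomized polynomial-time algorithm finds, with high probability, a $\lceil B\ln(1/\varepsilon)\rceil$-lottery whose utility vector satisfies*
$$x\ge\tfrac\varepsilon N\mathbf1\qquad\text{and}\qquad\Phi(x)\ge(1-O(\varepsilon))\,\Phi^*,\quad\text{where }\Phi^*=\max_{P_B}\Phi .$$

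*Proof.* If $B\ge N$, seed every vertex. Otherwise, the lottery draws one vertex independently from each of a sequence of distributions. Let $S_t$ be the random set of the first $t$ draws, and put
$$x^t=\mathbb E\,u(S_t),\qquad G_v=x^t+B\,\mathbb E\big[u(S_t\cup\{v\})-u(S_t)\big].$$
If the next distribution is $\nu$, then $x^{t+1}=(1-\frac1B)x^t+\frac1B\sum_v\nu_vG_v$.

Choose $\nu$ to maximize the concave function $\Phi(\sum_v\nu_vG_v)$, subject to $\nu_v\ge\varepsilon/N$ for all $v$. To bound this maximum, pad an optimal $B$-lottery so that it always has exactly $B$ seeds, and let $\mu$ be its inclusion probabilities. By (3), the choice $\nu_v=(1-\varepsilon)\mu_v/B+\varepsilon/N$ has value at least $(1-\varepsilon)\Phi^*$.

For every feasible $\nu$, each coordinate of $\sum_v\nu_vG_v$ is at least $\varepsilon/N$, and so is each coordinate of $x^{t+1}$. Polynomially many simulated cascades estimate all $G_v$ to within $\varepsilon^2/N$, by Hoeffding's inequality. These errors change $\Phi$ by a factor $1\pm\varepsilon$. The ellipsoid method therefore finds a $\nu$ of value at least $(1-O(\varepsilon))\Phi^*$. By concavity,
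$$\Phi(x^{t+1})\ge\big(1-\tfrac1B\big)\Phi(x^t)+\tfrac1B(1-O(\varepsilon))\Phi^* .$$
Iterating $\lceil B\ln(1/\varepsilon)\rceil$ times from $\Phi(x^0)=0$ proves the lemma. ∎

*Proof of Theorem 4.* Let $\Theta$ consist of $-\infty$ and a grid on $[-\varepsilon^{-1}\ln N,\,1]$ that includes the endpoints and has spacing at most $\varepsilon/\ln^2(N/\varepsilon)$. We claim that rounding $\alpha$ down to $\Theta$ lowers $\mathrm{OPT}_\alpha$ by only a factor $1-O(\varepsilon)$.

Below the grid, this follows from $M_\alpha\le N^{1/|\alpha|}M_{-\infty}$. Within the grid, replace an optimal $x$ by $x'=(1-\varepsilon)x+\frac\varepsilon N\mathbf1\in P_K$, and let $\kappa(\alpha)=\ln\sum_cw_c(x'_c)^\alpha$. The derivative of $\ln M_\alpha(x')=\kappa(\alpha)/\alpha$ is $\int_0^1s\,\kappa''(s\alpha)\,ds$. This is at most $\ln^2(N/\varepsilon)$, because $\kappa''$ is a variance of numbers in $[\ln(\varepsilon/N),0]$. The claim follows. Since $M_\alpha$ is nondecreasing in $\alpha$, it suffices to be near-optimal on $\Theta$.

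Put $K'=\lceil K\ln(1/\varepsilon)\rceil$. For each $\alpha\in\Theta$, apply Lemma 4 to $M_\alpha$ with budget $K$, and estimate the welfare of the result by simulation. This gives numbers $T_\alpha$ with
$$(1-O(\varepsilon))\,\mathrm{OPT}_\alpha(K)\le T_\alpha\le(1+O(\varepsilon))\,\mathrm{OPT}_\alpha(K').$$
Let $B$ be the bound of Theorem 2 for budget $K'$, and let $\Phi=\min_{\alpha\in\Theta}M_\alpha/T_\alpha$. Theorem 2 gives $\max_{P_B}\Phi\ge1-O(\varepsilon)$. A final application of Lemma 4 returns an $O(\varepsilon)$-universal lottery with $\lceil B\ln(1/\varepsilon)\rceil$ seeds. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Corollary 2.* We use Lemma 3.1 of Bajpai, Chekuri, and Kulkarni (2025), with unit costs:

> Let $f_1,\dots,f_C$ be nonnegative monotone submodular functions. Suppose a random set with independent coordinates has expected size at most $B'$ and gives each $f_c$ expected value at least $b_c$. Then there is a random set $A$ with
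> $$\mathbb E|A|\le B'+C\big\lceil2\varepsilon^{-2}\ln(C/\varepsilon)\ln(1/\varepsilon)\big\rceil$$
> such that, for each $c$, $f_c(A)\ge(1-\varepsilon)b_c$ with probability at least $1-\varepsilon/C$.

Take the $B$-lottery of Theorem 2, with utility vector $x$ and inclusion probabilities $\mu$. Starting from the empty set, add each vertex $v$ independently at Poisson rate $\mu_v$. By (3), the expected utility vector $X(t)$ satisfies $X'(t)\ge x-X(t)$. At time $\ln(1/\varepsilon)$, the set has independent coordinates, expected size at most $B\ln(1/\varepsilon)$, and expected utility at least $(1-\varepsilon)x$.

Apply the quoted lemma to this set. By a union bound and Markov's inequality, some outcome $A$ has at most twice the bound on the expected size and satisfies $u(A)\ge(1-\varepsilon)^2x$. This set is $3\varepsilon$-universal, and for fixed $\varepsilon$ it has $O(K\sqrt{\log N}+C\log C)$ seeds. Rescaling $\varepsilon$ completes the proof. ∎
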